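# Exact simulation of warping processes with finitely many knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warping processes model phase variation in functional data, and one would like to simulate them with a chosen expectation $\varphi$ and variance $\varphi(1-\varphi)/(1+\theta)$. Le Méhauté, Coeurjolly and Descary studied two algorithms with piecewise linear paths and $n$ knots, and bounded their errors in these two moments by $O(1/n)$. We show that both errors can be made zero, at every point, with finitely many knots. This is possible if and only if $\varphi$ is the primitive of a positive lower semicontinuous function, and $2\lceil 1+\theta\rceil$ knots then suffice. For $C^2$ targets with positive derivative, the least number of knots is $(I+o(1))\theta^{1/4}$ as $\theta\to\infty$, with an explicit constant $I$, and the shape of the variance can also be prescribed. Finally, we compute the leading error terms of the two earlier algorithms.

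## 1. Introduction

Repeated observations of a curve often show the same features at different times. Functional data analysis describes this phase variation by random changes of time [12]. These are called warping processes, and their paths lie in

$$\Gamma=\{\gamma:[0,1]\to[0,1]\mid \gamma(0)=0,\ \gamma(1)=1,\ \gamma\text{ continuous and strictly increasing}\}.$$

We call a function *polygonal* if it is continuous and piecewise linear with finitely many knots. We write $\mathcal P_n$ for the set of polygonal elements of $\Gamma$ with at most $n$ knots in $(0,1)$.

Few methods are available for simulating warping processes. Cheng, Dryden and Huang [5] interpolate Dirichlet increments on a fixed grid. Bharath and Kurtek [2] use a random grid and obtain the Dirichlet process of Ferguson [6] in the limit. Their method is called the BK Algorithm. Ma, Zhou and Wu [11] model the logarithm of the derivative, an approach that is not aimed at pointwise moments.

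The closest work is that of Le Méhauté, Coeurjolly and Descary [10]. They ask for (C1) a prescribed pointwise expectation and (C2) a controlled pointwise variance. Building on Blanke and Bosq [3], they introduce a further method, the CDF Algorithm. Both the BK and the CDF Algorithm return a path $w_n\in\mathcal P_n$. Their main result [10, Proposition 3.1] states that, for an absolutely continuous $\varphi\in\Gamma$ and fixed $\theta>0$ and $t\in(0,1)$,

$$\mathbb E[w_n(t)]=\varphi(t)+O(1/n),\qquad \operatorname{Var}[w_n(t)]=v_\theta(t)+O(1/n),\qquad v_\theta:=\frac{\varphi(1-\varphi)}{1+\theta}.\tag{1}$$

The Dirichlet process has exactly these moments, but its paths are discontinuous.

We say that $w$ is *exact* for $(\varphi,v)$ if $\mathbb E[w(t)]=\varphi(t)$ and $\operatorname{Var}[w(t)]=v(t)$ for all $t\in[0,1]$. This paper makes three contributions.

(i) We remove both error terms in (1) while keeping polygonal paths. We do so for every target $\varphi$ for which this is possible (Theorems 3.1 and 3.2).

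(ii) For smooth targets, we find the least number of knots of an exact process as $\theta\to\infty$, including the constant (Theorem 3.4).

(iii) We show that the order $1/n$ cannot be improved for the BK and CDF Algorithms, and we determine precisely when (1) holds (Proposition 3.5).

The main tool is a random ramp with two prescribed moment functions. Several classical ideas enter the constructions.

- The law of the ramp is a product measure weighted by a power of the interval length, as in the randomized Skorokhod embedding [4].
- Its two factors are recovered from their product and their Wronskian, as for the Ermakov–Pinney equation [13].
- Rough targets are handled by unbiased estimation of a square [7].
- The optimal knots come from systematic sampling with Horvitz–Thompson weights [8], whose variance we compute by Fourier series following Kendall [9].
- The number $720$ in the constant is familiar from deterministic free-knot approximation [1].

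Section 2 describes the algorithms and Section 3 states their properties. Section 4 gives examples and Section 5 concludes. All proofs are in Appendices A–E.

## 2. Simulation algorithms

We write $\mathrm{id}$ for the identity of $[0,1]$. A tilde denotes partial sums, so that $\tilde\alpha_0=0$ and $\tilde\alpha_j=\alpha_1+\dots+\alpha_j$.

### 2.1. The BK and CDF Algorithms

We recall both methods in the form given in [10]. Let $U_1^*<\dots<U_n^*$ be an ordered uniform sample, and set $U_0^*=0$ and $U_{n+1}^*=1$.

The BK Algorithm draws a Dirichlet vector $(\alpha_1,\dots,\alpha_{n+1})$ with parameters $\theta(\varphi(U_j^*)-\varphi(U_{j-1}^*))$. It then joins the points $(U_j^*,\tilde\alpha_j)$, $0\le j\le n+1$, by segments.

The CDF Algorithm has an extra parameter $p\in(0,1)$. It draws an independent Dirichlet vector $(\beta_1,\dots,\beta_n)$ with parameters $\theta/n$. It then joins $(0,0)$, the points $(\varphi^{-1}(U_j^*),\tilde\beta_j-p\beta_j)$ for $1\le j\le n$, and $(1,1)$.

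### 2.2. Random ramps

For $0\le a<b\le1$, the *ramp* $R_{a,b}$ is the distribution function of the uniform law on $[a,b]$.

**Definition 2.1.** Let $\psi\in\Gamma$ have a Lipschitz derivative with $\inf\psi'>0$. Let $g$ be continuous on $[0,1]$, positive on $(0,1)$, and zero at $0$ and $1$. The pair $(\psi,g)$ is *admissible* if there is $K>0$ such that $u\mapsto g(u)+Ku^2/2$ is convex and

$$K\,(K+\|\psi''\|_\infty)\le4(\inf\psi')^2.\tag{2}$$

For such a pair and $u\in(0,1)$, set

$$A(u)=\sqrt{g(u)}\,\exp\Big(\int_{1/2}^u\frac{\psi'}{2g}\Big),\qquad B(u)=\sqrt{g(u)}\,\exp\Big(-\int_{1/2}^u\frac{\psi'}{2g}\Big).$$

**Lemma 2.2.** *Let $(\psi,g)$ be admissible. There are nonnegative measures $\nu_A$ on $[0,1)$ and $\nu_B$ on $(0,1]$ such that*

$$A(u)=\int(u-a)_+\,\nu_A(da),\qquad B(u)=\int(b-u)_+\,\nu_B(db).$$

*The measure $\nu(da,db)=(b-a)^2\mathbf 1_{a<b}\,\nu_A(da)\nu_B(db)$ is a probability. If $(a,b)\sim\nu$, then $R=R_{a,b}$ satisfies, for all $u\in[0,1]$,*

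$$\mathbb E[R(u)]=\psi(u),\qquad\operatorname{Var}[R(u)]=\psi(u)(1-\psi(u))-g(u).$$

The law $\nu$ can be sampled by three one-dimensional inversions. Here $A'$ and $B'$ are right derivatives.

> **Ramp Algorithm.** The input is an admissible pair $(\psi,g)$.
>
> 1. *Auxiliary point.* Draw $\tau$ with density $\psi'$.
> 2. *Endpoints.* With probability $A'(\tau)B(\tau)/\psi'(\tau)$, draw $a\le\tau$ and $b>\tau$ independently, with
> $$\mathbb P(a\le x)=\frac{A'(x)}{A'(\tau)},\qquad\mathbb P(b>y)=\frac{B(y)-(y-\tau)B'(y)}{B(\tau)}.$$
> Otherwise draw them independently, with
> $$\mathbb P(a\le x)=\frac{A(x)+(\tau-x)A'(x)}{A(\tau)},\qquad\mathbb P(b>y)=\frac{B'(y)}{B'(\tau)}.$$

A ramp may have flat parts, so we add a linear term. Given a desired expectation $\chi$, a desired variance $r$ and a number $\lambda\in(0,1)$, put

$$\psi=\mathrm{id}+\frac{\chi-\mathrm{id}}{\lambda},\qquad g=\psi(1-\psi)-\frac r{\lambda^2}.\tag{3}$$

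When this pair is admissible, we define $\mathcal R(\chi,r,\lambda)$ as the law of $(1-\lambda)\,\mathrm{id}+\lambda R$. By Lemma 2.2, this process has paths in $\mathcal P_2$ and is exact for $(\chi,r)$.

### 2.3. Randomly weighted ramps (RCDF Algorithm)

Let $\Gamma_+$ be the set of $\varphi\in\Gamma$ of the form $\varphi(t)=\int_0^tf$, where $f:[0,1]\to(0,\infty]$ is lower semicontinuous. Appendix B shows that every $\varphi\in\Gamma_+$ is a mixture

$$\varphi=\sum_{l\ge1}\pi_l\phi_l,\qquad\pi_l\ge0,\quad\sum_l\pi_l=1,\quad\phi_l\in\Gamma\cap C^2([0,1]),\quad\inf\phi_l'>0.\tag{4}$$

If $\varphi$ is itself $C^2$ with positive derivative, one term is enough. Our first algorithm follows the CDF Algorithm in using symmetric Dirichlet weights, and replaces each sample point by a ramp.

> **RCDF Algorithm.** The inputs are $\theta>0$, an integer $n\ge1+\theta$, and a mixture (4).
>
> 1. *Smooth components.* Draw $\chi_1,\dots,\chi_n$ independently, choosing $\phi_l$ with probability $\pi_l$. Set
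> $$H=\frac1{n(n-1)}\sum_{i\ne j}\chi_i(1-\chi_j).$$
> 2. *Ramps.* As a function of $\chi_1,\dots,\chi_n$, choose $\varepsilon\in(0,\theta/(1+\theta))$ small enough for the following laws to be defined. Draw independently
> $$W_i\sim\mathcal R\big(\chi_i,\ \chi_i(1-\chi_i)-\varepsilon H,\ 1-\varepsilon^2\big),\qquad1\le i\le n.$$
> 3. *Weights.* Set $\sigma=[(1+\theta)(1-\varepsilon)]^{-1}$ and $\theta'=(1-\sigma)/(\sigma-1/n)$. Independently of the draws in Step 2, draw a Dirichlet vector $(\beta_1,\dots,\beta_n)$ with parameters $\theta'/n$. Return $w=\sum_i\beta_iW_i$.

### 2.4. Ramps between Dirichlet increments (RBK Algorithm)

The second algorithm keeps the Dirichlet increments of the BK Algorithm and changes the interpolation. For a grid $0=t_0<\dots<t_k=1$, set

$$h_j=t_j-t_{j-1},\qquad\theta_j=\theta\,(\varphi(t_j)-\varphi(t_{j-1})),\qquad\lambda_j=(1+\theta_j/2)^{-1/2},$$

$$\varphi_j(u)=\frac{\varphi(t_{j-1}+h_ju)-\varphi(t_{j-1})}{\varphi(t_j)-\varphi(t_{j-1})},\qquad u\in[0,1].$$

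We call the grid *suitable* if each $\varphi_j$ has a Lipschitz derivative and $\|\varphi_j''\|_\infty\le\lambda_j/8$.

> **RBK Algorithm.** The inputs are $\theta>0$, $\varphi\in\Gamma$ and a suitable grid.
>
> 1. *Increments.* Draw a Dirichlet vector $(\alpha_1,\dots,\alpha_k)$ with parameters $(\theta_1,\dots,\theta_k)$.
> 2. *Ramps.* Independently, draw $W_j\sim\mathcal R\big(\varphi_j,\ \varphi_j(1-\varphi_j)/(1+\theta_j),\ \lambda_j\big)$ for $1\le j\le k$.
> 3. *Interpolation.* Return $w(t_{j-1}+h_ju)=\tilde\alpha_{j-1}+\alpha_jW_j(u)$ for $u\in[0,1]$.

## 3. Properties of the simulated processes

Our main result removes the errors in (1) and identifies the targets for which a polygonal method can do so.

**Theorem 3.1.** *Let $\varphi\in\Gamma$ and $\theta>0$. The following statements are equivalent.*

*(i) $\varphi\in\Gamma_+$.*

*(ii) Some warping process with polygonal paths has expectation $\varphi$.*

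*(iii) Some process with paths in $\mathcal P_{2\lceil1+\theta\rceil}$ is exact for $(\varphi,v_\theta)$.*

*When they hold, the RCDF Algorithm is well defined for every integer $n\ge1+\theta$. Its output lies in $\mathcal P_{2n}$ and satisfies*

$$\mathbb E[w(t)]=\varphi(t),\qquad\operatorname{Var}[w(t)]=\frac{\varphi(t)(1-\varphi(t))}{1+\theta}\qquad\text{for all }t\in[0,1].$$

We make three comments. First, the number of knots in (iii) does not depend on $\varphi$. Second, once (C1) can be met exactly, (C2) can be met exactly with no further assumption. Third, $\Gamma_+$ contains all $C^1$ targets with positive derivative, all polygonal targets, and targets with unbounded derivative such as $t\mapsto\sqrt t$. The proof is in Appendix B.

For regular targets and large $\theta$, the RBK Algorithm needs fewer knots. It also reproduces the covariance of the Dirichlet process between different cells. Let $D$ be the distribution function of a Dirichlet process with parameter measure $\theta\,d\varphi$.

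**Theorem 3.2.** *On a suitable grid, the RBK Algorithm is well defined and its output $w\in\mathcal P_{3k-1}$ is exact for $(\varphi,v_\theta)$. Moreover:*

*(i) If $s\le t$ and $[s,t]$ contains a grid point, then $\operatorname{Cov}[w(s),w(t)]=\varphi(s)(1-\varphi(t))/(1+\theta)$.*

*(ii) There is a coupling for which $\int_0^1|w-D|\le\max_jh_j$ almost surely.*

*(iii) If $\varphi'>0$ and $\log\varphi'$ is $M$-Lipschitz, the grid $t_j=j/k$ is suitable whenever*

$$k\ge\max\big\{12M,\ 5\,(M^2\|\varphi'\|_\infty\theta)^{1/3}\big\}.$$

For targets outside $\Gamma_+$, polygonal paths must be abandoned. One can then run either algorithm with target $\mathrm{id}$ and compose the output with $\varphi$, which is exact for $(\varphi,v_\theta)$. Composition also gives many other variances.

**Proposition 3.3.** *Let $\varphi\in\Gamma$. Let $\Phi$ be concave on $[0,1]$, with $0\le\Phi(s)\le c\,s(1-s)$ for some $c\in(0,1)$, and let $\lambda\in(\sqrt c,1)$. Then $\mathcal R(\mathrm{id},\Phi,\lambda)$ is defined. If $W$ has this law, then $W\circ\varphi$ is a warping process that is exact for $(\varphi,\Phi\circ\varphi)$.*

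The value $c=1$ cannot be allowed, since a variable in $(0,1)$ with expectation $s$ has variance less than $s(1-s)$. Theorem 3.2 and Proposition 3.3 are proved in Appendix C.

We now ask how many knots are necessary. The answer covers a general variance $V/(1+\theta)$, and in particular $V=\varphi(1-\varphi)$.

**Theorem 3.4.** *Let $\varphi\in\Gamma\cap C^2([0,1])$ with $\inf\varphi'>0$. Let $V\in C^2([0,1])$ vanish at $0$ and $1$ and satisfy $V(t)\ge c\,t(1-t)$ for some $c>0$. Let $N(\theta)$ be the least $n$ for which some process with paths in $\mathcal P_n$ is exact for $(\varphi,V/(1+\theta))$. Then $N(\theta)$ is finite for large $\theta$, and*

$$\lim_{\theta\to\infty}\frac{N(\theta)}{\theta^{1/4}}=I:=\frac1{720^{1/4}}\int_0^1\frac{|\varphi''(t)|^{1/2}}{V(t)^{1/4}}\,dt.$$

*Furthermore, suppose that processes $w_\theta$ with polygonal paths merely satisfy*

$$\mathbb E\big[(w_\theta(t)-\varphi(t))^2\big]\le(1+o(1))\frac{V(t)}{1+\theta}\quad\text{uniformly in }t,\text{ as }\theta\to\infty.\tag{5}$$

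*Then their expected number of knots is at least $(I-o(1))\theta^{1/4}$.*

Thus, to first order, exact moments cost no more knots than approximate ones. The proof is in Appendix D.

We finally return to the BK and CDF Algorithms. For either of them, write

$$s=\varphi(t),\qquad b_n=\mathbb E[w_n(t)]-s,\qquad e_n=\operatorname{Var}[w_n(t)]-v_\theta(t).$$

**Proposition 3.5.** *Let $\varphi\in\Gamma$, $\theta>0$ and $t\in(0,1)$.*

*(i) For the CDF Algorithm and every $n\ge1$,*

$$|b_n|\le\frac1n,\qquad\Big|e_n-\frac\theta{1+\theta}\,\frac{s(1-s)}n\Big|\le\frac3{2n(1+\theta)}+\frac1{n^{3/2}}.$$

*If $\varphi$ has a finite positive derivative at $t$, then*

$$nb_n\to\tfrac12-p,\qquad ne_n\to\frac{\theta s(1-s)+(1-2s)(\frac12-p)-\frac16-\frac23p(1-p)}{1+\theta}.$$

*(ii) For the BK Algorithm, $|b_n|+|e_n|=O(1/n)$ if and only if $\varphi(t+h)-\varphi(t-h)=O(h)$ as $h\downarrow0$. If $\varphi$ is differentiable at $t$, then*

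$$nb_n\to0,\qquad ne_n\to-\frac{\varphi'(t)}{3(1+\theta)}.$$

Statement (i) needs no absolute continuity and is uniform in $t$, $\theta$ and $\varphi$. In particular, it extends [10, Proposition 3.3] from $(a,1-a)$ to the whole interval.

Statement (ii) shows that absolute continuity alone does not give (1) for the BK Algorithm. The proof in [10] uses a bound on $\varphi'$. A counterexample is

$$\varphi(t)=\tfrac12+\operatorname{sgn}(t-\tfrac12)\sqrt{|t-\tfrac12|/2}\quad\text{at }t=\tfrac12.$$

This target lies in $\Gamma_+$, so the RCDF Algorithm is exact for it. Proposition 3.5 is proved in Appendix E.

## 4. Examples and recommendations

We apply the results to the four targets considered in [10, Section 4.1]. All numbers below follow from Section 3. We report no numerical experiments.

**Polygonal targets.** Any grid containing the knots of $\varphi$ is suitable. For every $\theta$, the RBK Algorithm is therefore exact with two knots for the identity, and with five knots for the target with one corner at $3/4$.

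**The exponential target.** For $\varphi(t)=(1-e^{-5t})/(1-e^{-5})$ we have $M=5$. When $\theta=350$, Theorem 3.2 gives exact moments with $k=177$, hence with at most $530$ knots. With the $8760$ knots used in [10], the variance of the CDF Algorithm at $\varphi^{-1}(1/2)$ is still about $4\%$ too large.

**The Beta$(5,2)$ target.** A positive lower semicontinuous function on $[0,1]$ has a positive minimum, so this target is not in $\Gamma_+$. No polygonal warping process has it as its expectation, and one should use composition.

When a suitable grid is available, the RBK Algorithm is the simpler choice, because all its parameters are explicit. The RCDF Algorithm is more general, but it requires a mixture (4) and its ramps may be very steep.

## 5. Conclusion and perspectives

Polygonal paths can meet (C1) and (C2) without error for all targets in $\Gamma_+$, and for no others. For smooth targets, the cost in knots is known asymptotically.

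We leave two questions open. The first is the best bound on the number of knots that holds uniformly over $\Gamma_+$. Our results place its order between $\theta^{1/4}$ and $\theta$. The second is to describe all the variance functions of warping processes with a given expectation.

## Appendix A. Proof of Lemma 2.2 and auxiliary bounds

### A.1. Convexity of $A$ and $B$

Since $g(u)+Ku^2/2$ is convex, $g$ is locally Lipschitz on $(0,1)$, $g'$ has locally bounded variation, and $g''\ge-K$ as a measure.

Let $g$ be differentiable at $u\in(0,1)$. The parabola

$$x\mapsto g(u)+g'(u)(x-u)-\tfrac K2(x-u)^2$$

lies below $g$. It is positive at $u$ and nonpositive at $0$ and $1$, so both of its roots lie in $[0,1]$. The distance between them is $2K^{-1}\sqrt{g'(u)^2+2Kg(u)}$. Hence, almost everywhere,

$$g'^2+2Kg\le K^2/4.\tag{6}$$

In particular $g\le K/8$, and $|g'|\le K/2\le\inf\psi'$ by (2).

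The definitions of $A$ and $B$ give

$$A'=A\,\frac{g'+\psi'}{2g}\ge0,\qquad B'=B\,\frac{g'-\psi'}{2g}\le0,\qquad AB=g,\qquad A'B-AB'=\psi'.\tag{7}$$

Differentiating once more, in the sense of distributions,

$$A''=\frac A{4g^2}\big[\psi'^2-g'^2+2g(g''+\psi'')\big],\qquad B''=\frac B{4g^2}\big[\psi'^2-g'^2+2g(g''-\psi'')\big].$$

By (6), both brackets are at least $(\inf\psi')^2-K^2/4-K\|\psi''\|_\infty/4$, which is nonnegative by (2). So $A$ and $B$ are convex.

Since $B$ is positive and nonincreasing, $A=g/B$ tends to $0$ at $0$. Likewise $B$ tends to $0$ at $1$. The integral representations follow, with $\nu_A([0,x])=A'(x)$ and $\nu_B((y,1])=-B'(y)$.

### A.2. Moments and sampling

Writing $b-a=(b-x)+(x-a)$ and using (7), we get, for almost every $x$,

$$\int R_{a,b}'(x)\,d\nu=\iint_{a<x<b}(b-a)\,\nu_A(da)\nu_B(db)=A'(x)B(x)-A(x)B'(x)=\psi'(x).\tag{8}$$

Tonelli's theorem gives $\int R_{a,b}(u)\,d\nu=\psi(u)$. Taking $u=1$ shows that $\nu$ is a probability. For $u\in(0,1)$,

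$$\mathbb E[R(u)(1-R(u))]=\iint_{a<u<b}(u-a)(b-u)\,\nu_A(da)\nu_B(db)=A(u)B(u)=g(u).$$

This gives the variance, and the cases $u=0,1$ are immediate. ∎

To justify the Ramp Algorithm, consider the measure $(b-a)\mathbf 1_{a<\tau<b}\,d\tau\,\nu_A(da)\nu_B(db)$. Its marginal in $(a,b)$ is $\nu$, and by (8) its marginal in $\tau$ has density $\psi'$. The splitting $b-a=(b-\tau)+(\tau-a)$ writes the conditional law of $(a,b)$ given $\tau$ as the mixture of two product laws in Step 2.

### A.3. Elementary bounds

If $z'$ is Lipschitz, $z(0)=z(1)=0$ and $\|z''\|_\infty\le\eta$, then

$$|z'|\le\eta/2,\qquad|z(u)|\le\eta\,u(1-u)/2.\tag{9}$$

Suppose that $\psi'$ is Lipschitz, $\psi(0)=0$, $\psi(1)=1$ and $\|\psi''\|_\infty\le\eta\le1$. By (9), $|\psi'-1|\le\eta/2$, so $\psi\in\Gamma$. From $(\psi(1-\psi))''=(1-2\psi)\psi''-2\psi'^2$ we obtain

$$\big|(\psi(1-\psi))''+2\big|\le4\eta.\tag{10}$$

Finally, $\frac74\cdot\frac{15}8<4(\frac{15}{16})^2$. For such a $\psi$, it follows that

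$$\|\psi''\|_\infty\le\tfrac18\quad\Longrightarrow\quad\text{(2) holds with }K=\tfrac74.\tag{11}$$

## Appendix B. Proof of Theorem 3.1

Clearly (iii) implies (ii).

### B.1. Statement (ii) implies statement (i)

For a polygonal path $w\in\Gamma$, let $\underline w'(t)$ be the smaller of its one-sided slopes at $t$, or its only slope at an endpoint. This function is positive and lower semicontinuous on $[0,1]$.

Set $f(t)=\mathbb E[\underline w'(t)]\in(0,\infty]$. By Fatou's lemma, $f$ is lower semicontinuous. By Tonelli's theorem, $\varphi(t)=\int_0^tf$.

### B.2. Statement (i) implies exactness of the RCDF Algorithm

*Step 1: the mixture (4).* The functions $\hat f_l(t)=\inf_x\{f(x)+l|t-x|\}$ are continuous, bounded below by $\min f>0$, and increase to $f$. By the Weierstrass theorem, there are polynomials $P_l$ such that

$$(1-2^{-l})\hat f_l<P_l<(1-2^{-l-1})\hat f_{l+1}\quad\text{on }[0,1],\qquad l\ge1.$$

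With $P_0=0$, the polynomials $P_l-P_{l-1}$ are positive on $[0,1]$ and sum to $f$. Thus (4) holds with

$$\pi_l=\int_0^1(P_l-P_{l-1}),\qquad\phi_l(t)=\frac1{\pi_l}\int_0^t(P_l-P_{l-1}).$$

*Step 2: the algorithm is well defined.* Note that $n\ge2$, and fix $\chi_1,\dots,\chi_n$. Since each $\chi_i'$ has a positive minimum, $H(u)\ge c\,u(1-u)$ for some $c>0$. As $\varepsilon\to0$, the pair (3) associated with $W_i$ satisfies

$$\psi=\chi_i+O(\varepsilon^2),\qquad g=\varepsilon H+O(\varepsilon^2)\qquad\text{in }C^2([0,1]).$$

Both remainders vanish at $0$ and $1$. By (9), $g$ is positive on $(0,1)$ for small $\varepsilon$. We may take $K=O(\varepsilon)$, while $\|\psi''\|_\infty$ stays bounded and $\inf\psi'$ stays away from zero. Hence (2) holds for small $\varepsilon$.

Moreover, $0<\varepsilon<\theta/(1+\theta)$ and $n\ge1+\theta$ imply $1/n<\sigma<1$, so $\theta'\in(0,\infty)$. The tuple $(\chi_1,\dots,\chi_n)$ takes countably many values, so the choice of $\varepsilon$ is measurable. The output is a convex combination of $n$ elements of $\mathcal P_2$, and therefore lies in $\mathcal P_{2n}$.

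*Step 3: moments.* Let $\mathbb E_\chi$ denote expectation given $\chi_1,\dots,\chi_n$. The choice of $\theta'$ gives

$$\mathbb E_\chi[\beta_i]=\frac1n,\qquad\sum_i\mathbb E_\chi[\beta_i^2]=\frac{1+\theta'/n}{1+\theta'}=\sigma,\qquad\mathbb E_\chi[\beta_i\beta_j]=\frac{1-\sigma}{n(n-1)}\quad(i\ne j).$$

We also have $\mathbb E_\chi[W_i]=\chi_i$ and $\mathbb E_\chi[W_i(1-W_i)]=\varepsilon H$. Hence $\mathbb E_\chi[w]=n^{-1}\sum_i\chi_i$. Since $w(1-w)=\sum_{i,j}\beta_i\beta_jW_i(1-W_j)$,

$$\mathbb E_\chi[w(1-w)]=\sigma\varepsilon H+(1-\sigma)H=\frac\theta{1+\theta}H.$$

The $\chi_i$ are independent with expectation $\varphi$, so $\mathbb E[w]=\varphi$ and $\mathbb E[H]=\varphi(1-\varphi)$. Therefore

$$\operatorname{Var}[w]=\varphi(1-\varphi)-\mathbb E[w(1-w)]=v_\theta.$$

Taking $n=\lceil1+\theta\rceil$ gives (iii). ∎

## Appendix C. Proofs of Theorem 3.2 and Proposition 3.3

### C.1. Proof of Theorem 3.2

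*Step 1: admissibility.* Fix $j$ and write $\lambda=\lambda_j$. The pair (3) is

$$\psi=\mathrm{id}+\frac{\varphi_j-\mathrm{id}}\lambda,\qquad g=\psi(1-\psi)-c\,\varphi_j(1-\varphi_j),\qquad c=\frac{2+\theta_j}{2+2\theta_j}\in(\tfrac12,1).$$

Both $\|\psi''\|_\infty$ and $\|\varphi_j''\|_\infty$ are at most $1/8$. By (10),

$$g''\ge-\tfrac52+\tfrac32c\ge-\tfrac74.$$

By (9), we have $|\varphi_j(u)-u|\le u(1-u)/16$ and $|\psi(u)-\varphi_j(u)|\le(1-\lambda)u(1-u)/16$. The map $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$, and $1-\lambda\le1-\lambda^2\le2(1-c)$. Hence, for $u\in(0,1)$,

$$g(u)\ge\Big[\frac{15}{16}(1-c)-\frac{1-\lambda}{16}\Big]u(1-u)\ge\frac{13}{16}(1-c)\,u(1-u)>0.$$

By (11), the pair is admissible. The output is strictly increasing, with at most $k-1$ knots on the grid and two inside each cell.

*Step 2: comparison with $D$.* Write $D(t)=\mathcal G(\theta\varphi(t))/\mathcal G(\theta)$, where $\mathcal G$ is a standard gamma process [6]. We may take $\alpha_j=D(t_j)-D(t_{j-1})$. Define $D_j$ by

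$$D(t_{j-1}+h_ju)=\tilde\alpha_{j-1}+\alpha_jD_j(u).$$

A sum of independent gamma variables with a common scale is independent of their proportions. Therefore $\alpha,D_1,\dots,D_k$ are independent, and $D_j(u)$ is Beta distributed with expectation $\varphi_j(u)$ and variance $\varphi_j(u)(1-\varphi_j(u))/(1+\theta_j)$.

These are also the first two moments of $W_j(u)$. Conditioning on $\alpha$ shows that $w(t)$ and $D(t)$ have the same first two moments. It also shows that $\mathbb E[w(s)w(t)]=\mathbb E[D(s)D(t)]$ when $s$ and $t$ lie in different cells. Since $\mathbb E[D]=\varphi$ and

$$\operatorname{Cov}[D(s),D(t)]=\frac{\varphi(s)(1-\varphi(t))}{1+\theta}\qquad(s\le t),$$

this proves exactness and (i). On the $j$th cell $|w-D|\le\alpha_j$, which gives (ii).

*Step 3: the uniform grid.* Under the assumption in (iii), $\|\varphi_j''\|_\infty\le(M/k)e^{M/k}$ and $\theta_j\le\theta\|\varphi'\|_\infty/k$. Thus

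$$\frac{\|\varphi_j''\|_\infty^2}{\lambda_j^2}\le e^{2M/k}\Big(\frac{M^2}{k^2}+\frac{M^2\|\varphi'\|_\infty\theta}{2k^3}\Big)\le e^{1/6}\Big(\frac1{144}+\frac1{250}\Big)<\frac1{64}.\qquad∎$$

### C.2. Proof of Proposition 3.3

Here $\psi=\mathrm{id}$ and $g(u)=u(1-u)-\Phi(u)/\lambda^2$. This function is continuous, vanishes at $0$ and $1$, and is positive in between. Since $g(u)+u^2=u-\Phi(u)/\lambda^2$ is convex, the pair is admissible with $K=2$. Evaluating the moments of $W$ at $\varphi(t)$ gives the result. ∎

## Appendix D. Proof of Theorem 3.4

Put $\mu=(1+\theta)^{1/4}$, so that the target variance is $V/\mu^4$.

### D.1. Lower bound

Let $L(u)=6u^2-6u+1$, which is the second derivative of $u^2(1-u)^2/2$. Then $\int_0^1L^2=1/5$, and for $z\in C^2([0,1])$,

$$\int_0^1zL=\frac12\int_0^1z''(u)\,u^2(1-u)^2\,du.$$

If $z''$ has constant sign and $|z''|\ge\eta$, the right-hand side has modulus at least $\eta/60$. The Cauchy–Schwarz inequality then gives $\int_0^1z^2\ge\eta^2/720$. By scaling, on an interval $E$ where $|\varphi''|\ge\eta>0$, every affine function $\ell$ satisfies

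$$\int_E(\varphi-\ell)^2\ge\frac{\eta^2|E|^5}{720}.\tag{12}$$

Fix $\delta>0$. Choose finitely many disjoint closed intervals $E_1,\dots,E_q$ in the open set $\{t\in(0,1):\varphi''(t)\ne0\}$ such that

$$\sum_{i=1}^q|E_i|\,\eta_i^{1/2}(720\,\bar V_i)^{-1/4}\ge I-\delta,\qquad\eta_i=\min_{E_i}|\varphi''|,\quad\bar V_i=\max_{E_i}V.$$

Let $w_\theta$ satisfy (5), and let $n_i$ be its number of knots in the interior of $E_i$. Apply (12) on each of the $n_i+1$ pieces. By convexity of $x\mapsto x^5$ and of $x\mapsto x^{-4}$,

$$(1+o(1))\frac{\bar V_i|E_i|}{\mu^4}\ge\mathbb E\int_{E_i}(w_\theta-\varphi)^2\ge\frac{\eta_i^2|E_i|^5}{720\,(\mathbb E[n_i]+1)^4}.$$

Solving for $\mathbb E[n_i]$ and summing gives $\sum_i\mathbb E[n_i]+q\ge(I-\delta-o(1))\mu$. As $\delta$ is arbitrary, this proves the last assertion of the theorem. An exact process satisfies (5), so $\liminf\theta^{-1/4}N(\theta)\ge I$.

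### D.2. Upper bound

We construct $w=Z_0+Z_1$ from two independent polygonal processes. The first carries almost all the curvature of $\varphi$. The second corrects both moments with few additional knots.

Fix $\delta\in(0,1/2)$. There are a function $f\in C_c^\infty((0,1))$, a positive function $\rho\in C^\infty([0,1])$ and a positive function $m\in C([0,1])$ such that

$$f^2\le720(1-\delta)\rho^4V,\qquad\int_0^1\rho\le(1-\delta)^{-1/4}I+\delta,\tag{13}$$

$$|\varphi''-f|\le m,\qquad\Lambda:=\int_0^1m^{1/2}V^{-1/4}\le\delta.\tag{14}$$

To obtain them, approximate $\varphi''$ boundedly and pointwise on $(0,1)$ by functions $f\in C_c^\infty((0,1))$. Dominated convergence applies, since $V^{-1/4}$ is integrable. Then take $m$ slightly above $|\varphi''-f|$, and $\rho$ slightly above the continuous function $|f|^{1/2}(720(1-\delta)V)^{-1/4}$.

From now on, $\mu\to\infty$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on $\varphi,V,\delta,f,\rho$ and $m$.

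*Step 1: systematic sampling of the curvature.* Let

$$G(t,x)=\min(t,x)\,(1-\max(t,x)),\qquad T(x)=\int_0^x\rho.$$

With $U$ uniform on $[0,1)$, define

$$\mathcal K=\{x\in(0,1):\mu T(x)-U\in\mathbb Z\},\qquad Z_0(t)=-\sum_{x\in\mathcal K}G(t,x)\frac{f(x)}{\mu\rho(x)}.$$

The path $Z_0$ is polygonal, vanishes at $0$ and $1$, and has at most $\mu\int_0^1\rho+1$ knots. For $l\in\mathbb Z$, the change of variable $y=\mu T(x)$ gives

$$\mathbb E\big[e^{2\pi ilU}Z_0(t)\big]=y_{2\pi l\mu}(t),\qquad\text{where }\ y_\omega(t)=-\int_0^1G(t,x)f(x)e^{i\omega T(x)}\,dx.$$

The function $y_\omega$ solves $y_\omega''=fe^{i\omega T}$ with $y_\omega(0)=y_\omega(1)=0$. Thus $\mathbb E[Z_0]=y_0$, and Parseval's identity gives

$$\operatorname{Var}[Z_0(t)]=\sum_{l\ne0}|y_{2\pi l\mu}(t)|^2.\tag{15}$$

For $t\notin\mathcal K$, the slope $Z_0'(t)$ is a Riemann sum for $y_0'(t)$, with step $1/\mu$ in the variable $T(x)$. The integrand $-\partial_tG(t,x)f(x)/\rho(x)$ has total variation bounded uniformly in $t$. Hence, uniformly in $t$ and $U$,

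$$Z_0'=y_0'+O(1/\mu).\tag{16}$$

*Step 2: the variance of $Z_0$ in $C^2$.* Set $a_1=0$ and $a_2=-f/\rho^2$, and define

$$a_r=\rho^{-2}\big[i(2\rho a_{r-1}'+\rho'a_{r-1})+a_{r-2}''\big],\qquad3\le r\le6.$$

These functions are smooth with compact support in $(0,1)$. For $|\omega|\ge1$, let $A_\omega=\sum_{r=2}^6a_r\omega^{-r}$. The recursion gives

$$(A_\omega e^{i\omega T})''=\big[-\omega^2\rho^2A_\omega+i\omega(2\rho A_\omega'+\rho'A_\omega)+A_\omega''\big]e^{i\omega T}=fe^{i\omega T}+O(|\omega|^{-5}).$$

The difference $y_\omega-A_\omega e^{i\omega T}$ vanishes at $0$ and $1$, so it is $O(|\omega|^{-5})$ in $C^2$ by (9). Also, $A_\omega e^{i\omega T}$ is bounded in $C^2$. Therefore

$$|y_\omega|^2=|A_\omega|^2+O(|\omega|^{-5})=\frac{f^2}{\omega^4\rho^4}+O(|\omega|^{-5})\qquad\text{in }C^2([0,1]).$$

Since $\sum_{l\ne0}(2\pi l)^{-4}=1/720$, equation (15) yields

$$\mu^4\operatorname{Var}[Z_0]=\frac{f^2}{720\rho^4}+O(1/\mu)\qquad\text{in }C^2([0,1]).$$

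The remainder vanishes at $0$ and $1$, so it is $O(t(1-t)/\mu)$ by (9).

Define $F=\varphi-y_0$ and $V_*=V-\mu^4\operatorname{Var}[Z_0]$. By (13) and (14), for large $\mu$,

$$|F''|\le m,\qquad\tfrac\delta2V\le V_*\le V,\qquad\|V_*''\|_\infty\le C.\tag{17}$$

It remains to construct $Z_1$ with expectation $F$ and variance $V_*/\mu^4$.

*Step 3: a grid for the correction.* Let $k=\lceil6\delta^{-1/4}\Lambda\mu\rceil$. Choose $0=t_0<\dots<t_k=1$ so that $m^{1/2}V^{-1/4}$ has integral $\Lambda/k$ on each cell. This integrand lies between $c$ and $C(t(1-t))^{-1/4}$. Hence the lengths $h_j=t_j-t_{j-1}$ satisfy

$$c\mu^{-4/3}\le h_j\le C/\mu.\tag{18}$$

Let $S_j=V(t_{j-1})+V(t_j)$. The lower bound on $V$ gives $S_j\ge ch_j$. For large $\mu$, we then have on the $j$th cell

$$\max V\le S_j+Ch_j^2\le2S_j,\qquad\max m\le2\min m.$$

Set $r_j=V_*(t_j)/\mu^4$ and $\lambda_j=\sqrt{2(r_{j-1}+r_j)}$. By (17),

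$$\delta S_j/\mu^4\le\lambda_j^2\le2S_j/\mu^4.\tag{19}$$

The choice of the grid gives $h_j(\min m)^{1/2}(2S_j)^{-1/4}\le\Lambda/k\le\delta^{1/4}/(6\mu)$. Therefore, on the $j$th cell,

$$h_j^2\max m\le\frac{2\sqrt{2\delta S_j}}{36\mu^2}\le\frac{\lambda_j}{10}.\tag{20}$$

*Step 4: one ramp in each cell.* For $t=t_{j-1}+h_ju$ with $u\in[0,1]$, define

$$\psi_j(u)=u+\frac{F(t)-(1-u)F(t_{j-1})-uF(t_j)}{\lambda_j},$$

$$d_j(u)=\frac{V_*(t)}{\mu^4}-(1-u)^2r_{j-1}-u^2r_j,\qquad g_j=\psi_j(1-\psi_j)-\frac{d_j}{\lambda_j^2}.$$

By (20), $\|\psi_j''\|_\infty\le1/10$. By (17), (19) and the bound $S_j\ge ch_j$,

$$\frac{d_j''}{\lambda_j^2}=-1+\frac{h_j^2V_*''}{\mu^4\lambda_j^2}=-1+O(h_j).$$

Together with (10), this gives $|g_j''+1|\le1/2$ for large $\mu$. Since $g_j$ vanishes at $0$ and $1$, it is positive in between. By (11), the pair $(\psi_j,g_j)$ is admissible.

Let $R_1,\dots,R_k$ be the corresponding random ramps, and let $\xi_0,\dots,\xi_k$ be symmetric random signs. Take these variables and $U$ to be mutually independent. With $Y_j=F(t_j)+\xi_j\sqrt{r_j}$, define on the $j$th cell

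$$Z_1(t)=(1-u)Y_{j-1}+uY_j+\lambda_j(R_j(u)-u).$$

This path is polygonal with at most $3k-1$ knots, and it satisfies $Z_1(0)=0$ and $Z_1(1)=1$. By Lemma 2.2, $\mathbb E[Z_1]=F$ and

$$\operatorname{Var}[Z_1(t)]=(1-u)^2r_{j-1}+u^2r_j+d_j(u)=V_*(t)/\mu^4.$$

Hence $w=Z_0+Z_1$ has expectation $\varphi$ and variance $V/\mu^4$.

*Step 5: monotonicity and number of knots.* We have $R_j'\ge0$ and $\sqrt{r_{j-1}}+\sqrt{r_j}\le\lambda_j$. By (18) and (19), on the $j$th cell,

$$Z_1'\ge F'-Ch_j-2\lambda_j/h_j\ge F'-C\mu^{-2/3}.$$

Combined with (16), this gives $w'\ge\varphi'-C\mu^{-2/3}>0$ for large $\mu$. So $w\in\Gamma$. By (13) and (14), its number of knots is at most

$$\mu\int_0^1\rho+3k\le\mu\big[(1-\delta)^{-1/4}I+\delta+18\,\delta^{3/4}\big]+3.$$

Letting $\theta\to\infty$ and then $\delta\to0$ gives $\limsup\theta^{-1/4}N(\theta)\le I$. ∎

## Appendix E. Proof of Proposition 3.5

Given the uniform sample, both algorithms have the form $w_n(t)=\sum_ic_i\gamma_i$. Here $c_i\in[0,1]$, and $\gamma$ is a Dirichlet vector with parameters $\theta q_i$, where $\sum_iq_i=1$. Set

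$$\ell=\sum_ic_iq_i,\qquad\kappa_n=\mathbb E\Big[\sum_ic_i(1-c_i)q_i\Big].$$

The conditional expectation of $w_n(t)$ is $\ell$, and its conditional variance is $(\sum_ic_i^2q_i-\ell^2)/(1+\theta)$. The law of total variance gives

$$b_n=\mathbb E[\ell]-s,\qquad(1+\theta)e_n=(1-2s)b_n-b_n^2-\kappa_n+\theta\operatorname{Var}[\ell].\tag{21}$$

The term $(1-2s)b_n-b_n^2$ is the increment of $x(1-x)$ between $s$ and $s+b_n$. Its modulus is therefore at most $|b_n|$.

### E.1. CDF case

Let $J$ be the number of sample points below $s$, which is binomial with parameters $(n,s)$. Let $Q\in[0,1]$ be the relative position of $t$ between its two neighbouring knots. Then $q_i=1/n$, and for indices in $\{1,\dots,n\}$,

$$c_i=1\ \ (i<J),\qquad c_J=1-p(1-Q),\qquad c_{J+1}=(1-p)Q,\qquad c_i=0\ \ (i>J+1).$$

Hence $\ell=(J+\zeta)/n$, where

$$\zeta=(1-p)Q\,\mathbf 1_{J<n}-p(1-Q)\,\mathbf 1_{J>0}\in[-p,1-p].$$

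It follows that $|b_n|\le1/n$ and $0\le\kappa_n\le1/(2n)$. Since $\operatorname{Var}[\zeta]\le1/4$, the Cauchy–Schwarz inequality gives

$$\Big|\operatorname{Var}[\ell]-\frac{s(1-s)}n\Big|\le\frac1{2n^{3/2}}+\frac1{4n^2}\le\frac1{n^{3/2}}.$$

Substituting in (21) proves the two bounds.

The distances from $s$ to its two neighbours in the sample, multiplied by $n$, converge in law to independent standard exponential variables. If $0<\varphi'(t)<\infty$, then $\varphi^{-1}$ has a finite positive derivative at $s$, so $Q$ converges in law to a uniform variable. Also $\mathbb P(0<J<n)\to1$. Consequently,

$$nb_n=\mathbb E[\zeta]\to\frac12-p,\qquad n\kappa_n\to\frac p2-\frac{p^2}3+\frac{1-p}2-\frac{(1-p)^2}3=\frac16+\frac23p(1-p).$$

Equation (21) now gives the limit of $ne_n$.

### E.2. BK case

Let $t-X$ and $t+Y$ be the neighbours of $t$ among $U_0^*,\dots,U_{n+1}^*$. For $0\le x<t$ and $0\le y<1-t$,

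$$\mathbb P(X>x,\,Y>y)=(1-x-y)^n.$$

Thus $(nX,nY)$ converges in law to a pair of independent standard exponential variables, and its moments of every order are bounded in $n$. With $Q=X/(X+Y)$ and $\Delta=\varphi(t+Y)-\varphi(t-X)$, we have

$$\ell=\varphi(t-X)+Q\Delta,\qquad\kappa_n=\mathbb E[Q(1-Q)\Delta],\qquad|\ell-s|\le\Delta.$$

In particular $|b_n|\le\mathbb E[\Delta]$ and $\operatorname{Var}[\ell]\le\mathbb E[\Delta^2]$. Extend $\varphi$ by $0$ to the left of $[0,1]$ and by $1$ to the right, and set $\Omega(h)=\varphi(t+h)-\varphi(t-h)$.

*Sufficiency.* If $\Omega(h)=O(h)$, then $\Delta\le C(X+Y)$. By (21), $|b_n|+|e_n|=O(1/n)$.

*Necessity.* Suppose that $|b_n|+|e_n|=O(1/n)$. By (21),

$$\kappa_n\le C/n+\theta\,\mathbb E[\Delta^2].\tag{22}$$

Set $x_n=n\,\Omega(1/n)$ and $M_n=\max_{j\le n}x_j$. For large $n$, the event $\{X,Y\in[1/n,2/n]\}$ has probability bounded away from zero. On this event, $Q(1-Q)\ge2/9$ and $\Delta\ge\Omega(1/n)$. So $n\kappa_n\ge c\,x_n$ for some $c>0$.

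By monotonicity, $\Omega(h)\le2M_nh$ for all $h\ge1/n$. Since $\Delta\le\Omega(X+Y+1/n)$,

$$n\,\mathbb E[\Delta^2]\le2M_n\,\mathbb E[\Delta\,(nX+nY+1)]=o(M_n).$$

The last step uses the Cauchy–Schwarz inequality and the convergence $\Delta\to0$ in $L^2$, which follows from the continuity of $\varphi$.

Now (22) gives $x_n\le C'+M_n/2$ for all large $n$. Hence $(M_n)$ is bounded, and $\Omega(h)=O(h)$.

*Leading term.* Let $\varphi$ be differentiable at $t$. Write $\varphi(t+x)=s+\varphi'(t)x+r(x)$, where $r(x)=o(x)$ and $|r(x)|\le C|x|$. Then

$$\ell-s=(1-Q)\,r(-X)+Q\,r(Y).$$

Uniform integrability gives $nb_n\to0$, and we have $\operatorname{Var}[\ell]=O(n^{-2})$. In the limit, $Q$ is uniform and independent of $n(X+Y)$, which has expectation $2$. Therefore $n\kappa_n\to\varphi'(t)/3$, and (21) gives the limit of $ne_n$. ∎
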